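\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}{Example}[section]
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sx}{\mathcal{S}_{\mathbf{x}}}
\newcommand{\Tx}{\mathcal{T}_{\mathbf{x}}}
\newcommand{\Tl}{\mathcal{T}_{\lambda}}
\newcommand{\Txl}{\mathcal{T}_{\mathbf{x}\lambda}}
\newcommand{\Tt}{\widetilde{\mathcal{T}}}
\newcommand{\Ni}{\mathcal{N}_{\infty}}
\newcommand{\RR}{\mathcal{R}^{\mathrm{ridge}}_{\lambda}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
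\newcommand{\rms}[1]{[\![\,#1\,]\!]}

\begin{document}

\title{Kernel Conjugate Gradient Methods Match Ridge Regression\\ with Random Projections, but Not without Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare early-stopped kernel conjugate gradient methods (KCGM) with ridge regression, distribution by distribution, in out-of-sample prediction error. With a damped Nystr\"om projection on held-out inputs, KCGM is within a universal constant of ridge regression. This holds for every bounded kernel, every distribution with square-integrable outputs and every ridge parameter in the usual concentration regime, with no source or capacity condition. Without the projection the statement is false. There are problems on which ridge regression has error $O(1/n)$, while every iterate of classical KCGM has error $\Omega(n^{-1/2})$. For kernel partial least squares the corresponding bound is $\Omega(n^{-1/3})$. Both exponents are sharp, and the projection repairs both methods.
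\end{abstract}

\section{Introduction}\label{sec:intro}

Let $H$ be a separable Hilbert space and $\rho$ an unknown distribution on $H\times\mathbb{R}$, with input marginal $\rho_X$ and regression function $f_\rho(x)=\E[y\mid x]$. Given an i.i.d.\ sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, we seek $\omega\in H$ with a small prediction error
\[
\cR(\omega)=\int_H\big(\la\omega,x\ra-f_\rho(x)\big)^2\,d\rho_X(x).
\]
Kernel regression is the case in which $x$ is the feature vector of a kernel.

The reference method for this problem is ridge regression. Kernel conjugate gradient methods (KCGM) dispense with its penalty and regularize by stopping a Krylov iteration early. Blanchard and Kr\"amer \cite{BK10,BK16} proved that KCGM attains the minimax rates under source and capacity conditions. Lin and Cevher \cite{LC} proved that these rates survive when the iteration is restricted to a small random subspace. One may read these results as saying that classical KCGM is a full substitute for ridge regression, and that the projection only saves computation.

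Minimax rates, however, describe only the hardest member of a class. We ask whether KCGM is as accurate as ridge regression on \emph{each} distribution. The answer depends on the projection.

\begin{itemize}
\item \emph{With a projection, it is} (Theorem \ref{thm:nys}). Nystr\"om-KCGM, with held-out landmarks and a small shift of the landmark matrix, has expected error at most a universal constant times that of ridge regression. We assume only bounded inputs and $\E y^2<\infty$. The result covers all ridge parameters $\lambda$ whose maximal effective dimension, times a logarithm, is below the numbers of samples and landmarks. With $n$ landmarks and $\|x\|\le\kappa$, this includes all $\lambda\gtrsim\kappa^2\log n/n$.
\item \emph{Without a projection, it is not} (Theorem \ref{thm:lower}). Ridge regression can have error $O(1/n)$ while the whole path of classical KCGM stays above $cn^{-1/2}$. For kernel partial least squares (KPLS) the path can stay above $cn^{-1/3}$. No stopping rule helps, and neither does a higher power of the kernel matrix in the residual norm. On the same problems the projected methods have error $O(\log^2n/n)$.
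\item \emph{These losses are the largest possible} in the same range of $\lambda$ (Theorem \ref{thm:classical}).
\end{itemize}

The failure comes from nonlinearity. Directions that occur in only one training point carry much of the noise but hardly affect new predictions, so a linear method is not disturbed by them. A conjugate gradient method chooses its filter from the data. It distorts the filter on the signal in order to fit this noise. Independent landmarks are nearly orthogonal to such directions, and the projection removes them.

\paragraph{Related Works} The family of methods studied here is that of Hanke \cite{Hanke}, and KPLS is due to Rosipal and Trejo \cite{RT}. Linear methods with random projections are analyzed in \cite{AM,RCR,YPW,NYTRO,WW}.

The closest work on comparisons is that of Hucker, Rei{\ss} and Stark \cite{HRS}, which builds on \cite{HR}. They bound the in-sample risk of conjugate gradients by those of gradient flow and ridge regression, with a constant that depends on the empirical spectrum. Their transfer to the out-of-sample risk requires a small effective rank. Out-of-sample comparisons are known for linear methods. Gradient descent is compared with ridge regression under an isotropic prior in \cite{AKT}. Wu et al.\ \cite{Wu}, whose notion of instance-wise dominance we follow, prove that it dominates ridge regression for designs with independent subgaussian coordinates; see also \cite{Kim}. Two-sided descriptions of the ridge risk under regularity conditions on the design appear in \cite{TB,MS}. Lu, Goodhill and Hu \cite{LGH} modify partial least squares in another way, by minimizing a leave-one-out risk over the Krylov space. We know of no earlier distribution-free out-of-sample comparison for a conjugate gradient method.

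Several of our tools are borrowed. Lemma \ref{lem:poly} adapts an argument of Nemirovskii \cite{Nem}, together with the interpolation of iterates and the exponential bound of \cite{HR}. Our stopping rule is an integer version of the time change in \cite{HRS}. The shifted Nystr\"om approximation appears in \cite{AM}. Long flat spectral tails, which our lower bound uses at four scales, are familiar from benign overfitting \cite{BLLT,Wu}.

\paragraph{Organization} Section \ref{sec:learning} defines the algorithms, Section \ref{sec:main} states the results, and Section \ref{sec:proof} proves them.

\section{Learning with Conjugate Gradients and Random Projections}\label{sec:learning}

\subsection{Notations and Auxiliary Operators}

Let $\cS:H\to L^2_{\rho_X}$ map $\omega$ to $\la\omega,\cdot\ra$, and put $\cT=\cS^*\cS=\E[x\otimes x]$ and $\cL=\cS\cS^*$. Let $\Sx\omega=n^{-1/2}(\la\omega,x_i\ra)_{i\le n}$ and $\Tx=\Sx^*\Sx$. We write $\Tl=\cT+\lambda$ and $\Txl=\Tx+\lambda$. For a function $g$ let $\bar g=n^{-1/2}(g(x_i))_{i\le n}$. The vectors $\bar y$ and $\bar\xi$ are normalized in the same way, where $\xi_i=y_i-f_\rho(x_i)$. The conditional variance of $y$ is $\sigma^2(x)$. All Hilbert space norms and operator norms are denoted by $\|\cdot\|$.

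The expected error of ridge regression is
\[
\RR=\E\,\cR\big(\Txl^{-1}\Sx^*\bar y\big).
\]
For $\lambda>0$ and an integer $s\ge1$, define
\begin{gather*}
\ell_\lambda(x)=\la x,\Tl^{-1}x\ra,\qquad v_\lambda(x)=\|\cS\Tl^{-1}x\|^2,\qquad \Ni(\lambda)=\operatorname*{ess\,sup}_x\ell_\lambda(x),\\
B_s(\lambda)=\|\lambda^s(\cL+\lambda)^{-s}f_\rho\|^2,\qquad V(\lambda)=\E[\sigma^2(x)v_\lambda(x)].
\end{gather*}
Note that $v_\lambda\le\ell_\lambda$. We omit $\lambda$ when it is clear. The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $s$ and on the integer $\nu$ introduced next.

\subsection{Conjugate Gradient Type Methods with Projection}

Fix an integer $\nu\ge0$ and an operator $0\preceq P\preceq I$ on $H$. Let $K=\Sx P\Sx^*$. Let $\mu$ be the measure on $(0,\infty)$ that gives each positive eigenvalue of $K$ the squared norm of the component of $\bar y$ in its eigenspace. Denote by $t_0$ the number of atoms of $\mu$.

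\begin{alg}\label{alg}
For $0\le t\le t_0$, let $p_t$ minimize $\int u^\nu p(u)^2\,d\mu(u)$ over the polynomials of degree at most $t$ with $p(0)=1$. For $t>t_0$ let $p_t=p_{t_0}$. Write $p_t(u)=1-uq_t(u)$ and set
\[
\omega_t=P\Sx^*q_t(K)\bar y .
\]
Given $\lambda>0$, stop at the first index $t=t(\lambda)$ such that $t=t_0$ or $|p_{t+1}'(0)|>1/\lambda$.
\end{alg}

The case $\nu=1$ is KCGM. For an orthogonal projection $P$, its iterates are those of \cite[Algorithm 1]{LC}. The case $\nu=0$ is KPLS. The iterates and the numbers $p_t'(0)$ are obtained from short recurrences \cite[Chapter 2]{Hanke}.

\begin{exa}[Classical methods]
Take $P=I$.
\end{exa}

\begin{exa}[Damped Nystr\"om projection]\label{exa:nys}
Draw landmarks $\tilde x_1,\dots,\tilde x_m$ i.i.d.\ from $\rho_X$, independently of $\mathbf z$. For $\eta>0$ set
\[
\Tt=\frac1m\sum_{j=1}^m\tilde x_j\otimes\tilde x_j,\qquad P=\Tt(\Tt+\eta)^{-1}.
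\]
Then $\la x,Px'\ra=k(x)^\top(\widetilde K+m\eta)^{-1}k(x')$, where $k(x)=(\la x,\tilde x_j\ra)_j$ and $\widetilde K=(\la\tilde x_i,\tilde x_j\ra)_{i,j}$. The method is thus implemented as in \cite{LC}, with a shifted inverse in place of the pseudo-inverse of the landmark matrix.
\end{exa}

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

The following assumption is in force throughout.

\begin{as}
$\|x\|\le\kappa$ almost surely, and $\E y^2<\infty$.
\end{as}

We call a pair $(k,\lambda)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
k\ge C_0\,(1+\Ni(\lambda))\log(e+\kappa^2/\lambda),
\end{equation}
where $C_0$ is a sufficiently large universal constant. This is the usual condition for $k$ samples to estimate $\Tl$ to constant relative accuracy \cite{RCR,FS}. It persists when $k$ or $\lambda$ increases. Since $\Ni(\lambda)\le\kappa^2/\lambda$, it holds for every distribution once $\lambda\ge4C_0\kappa^2\log k/k$ and $k$ exceeds a universal constant.

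For admissible parameters, the error of ridge regression can be determined up to constants.

\begin{prop}\label{prop:ridge}
If $(n,\lambda)$ is admissible, then
\[
\tfrac1{128}\,(B_1+V/n)\le\RR\le2\,(B_1+V/n).
\]
\end{prop}

\subsection{General Results for Conjugate Gradient Type Methods with Projection}

Define $\ell^P$, $v^P$, $B_s^P$ and $V^P$ as before, with the feature $P^{1/2}x$ in place of $x$. Thus $\cS$, $\cT$ and $\cL$ become $\cS P^{1/2}$, $P^{1/2}\cT P^{1/2}$ and $\cL_P=\cS P\cS^*$. The functions $f_\rho$ and $\sigma^2$ are unchanged. Put
\[
\bar\nu=\min(\nu+1,2),\qquad \Gamma^P=\E\big[\sigma^2(x)\,(\ell^P(x)/n)^{\bar\nu}\big].
\]

\begin{thm}\label{thm:gen}
Let $P$ be deterministic, let $(n,\lambda)$ be admissible and let $s\ge1$. Then
\[
\E\,\cR(\omega_{t(\lambda)})\lesssim B_s^P+\frac{\Ni(\lambda)}nB_1^P+\frac{V^P}n+\Gamma^P.
\]
\end{thm}

The quantity $\ell^P(x)/n$ measures the influence of a training point on its own fitted value. The resulting term $\Gamma^P$ has no counterpart in Proposition \ref{prop:ridge}. We show that a random projection absorbs it into the variance, and that it cannot be dropped when $P=I$.

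\subsection{Results for Nystr\"om Projections}

\begin{thm}\label{thm:nys}
Let $P$ be as in Example \ref{exa:nys}, with $(\min(m,n),\eta)$ admissible. Let $\lambda\ge\eta$ if $\nu\ge1$, and $\lambda=\eta$ if $\nu=0$. Then
\begin{equation}\label{eq:dom}
\E\,\cR(\omega_{t(\lambda)})\le C_\nu\,\RR,
\end{equation}
where $C_\nu$ depends only on $\nu$. Moreover, for every $s\ge1$,
\begin{equation}\label{eq:nys}
\E\,\cR(\omega_{t(\lambda)})\lesssim B_s+\Big(\frac{\eta^2}{\lambda^2}+\frac{\Ni(\lambda)}n\Big)B_1+\frac Vn .
\end{equation}
\end{thm}

The right-hand side of \eqref{eq:dom} is the actual risk of ridge regression with the full kernel. Every upper bound on that risk at an admissible parameter therefore transfers to Nystr\"om-KCGM and Nystr\"om-KPLS, with $O((1+\Ni(\lambda))\log(e+\kappa^2/\lambda))$ landmarks.

No extra data are needed. One may set aside $m\le n$ out of $n+m$ observations as landmarks. By Proposition \ref{prop:ridge}, \eqref{eq:dom} still holds, with another constant, when ridge regression uses all $n+m$ observations.

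For KCGM a single run competes with all $\lambda\ge\eta$, and the iterate can be chosen from the data.

\begin{cor}\label{cor:cv}
In Theorem \ref{thm:nys}, let $\nu\ge1$ and $|y|\le M$ almost surely. Clip the predictions of $\omega_{t(2^j\eta)}$, $j\ge0$, to $[-M,M]$. Let $\hat f$ be the one with the least empirical error on an independent sample of size $n$. Then
\[
\E\|\hat f-f_\rho\|^2\lesssim\inf_{\lambda\ge\eta}\RR+\frac{M^2\log\log(16+\kappa^2/\eta)}n.
\]
\end{cor}

\begin{rem}
The bound \eqref{eq:nys} does not saturate. Suppose that $f_\rho\in\operatorname{range}(\cL^\zeta)$, $\tr(\cT\Tl^{-1})=O(\lambda^{-\gamma})$ and $\Ni(\lambda)=O(\lambda^{-\alpha})$, and that $\sigma^2$ is bounded. Here $\zeta>0$, $\alpha\le1$ and $2\zeta+\gamma>\alpha$. Take $\nu\ge1$, $s\ge\zeta$, $\lambda=n^{-1/(2\zeta+\gamma)}$ and $\eta=\lambda^{\zeta\vee1}$. Then \eqref{eq:nys} gives the rate $n^{-2\zeta/(2\zeta+\gamma)}$ with $O(\eta^{-\alpha}\log n)$ landmarks. For $\alpha=1$, these are the prediction rate and the projection dimension obtained for plain Nystr\"om subsampling in \cite{LC}.
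\end{rem}

\subsection{Results for Orthogonal Projections and Randomized Sketches}

Under a fourth-moment condition, no damping is needed and the subspace may be arbitrary.

\begin{cor}\label{cor:ske}
Let $\nu\ge1$, let $\sigma^2(x)$ be constant, and suppose that $\E\la\omega,x\ra^4\le\chi(\E\la\omega,x\ra^2)^2$ for all $\omega$ and some $\chi\ge1$. Let $P$ be an orthogonal projection of rank at most $n$, independent of $\mathbf z$. If $(n,\lambda)$ is admissible, then
\[
\E\big[\cR(\omega_{t(\lambda)})\mid P\big]\lesssim\Big(\chi+\frac{\|(I-P)\cT^{1/2}\|^4}{\lambda^2}\Big)\RR.
\]
\end{cor}

This applies to randomized sketches of held-out inputs, whose projection error $\|(I-P)\cT^{1/2}\|^2$ is the quantity studied in \cite{LC}.

\subsection{Sharp Bounds for Classical Conjugate Gradient Type Methods}

In the next theorem $\omega_t$ is extended to real $t\ge0$ by linear interpolation. The failure is therefore not an effect of discrete steps.

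\begin{thm}\label{thm:lower}
For every integer $\nu\ge0$ there are $c_\nu>0$ and $n_\nu$ with the following property. For each $n\ge n_\nu$ there is a distribution with $\|x\|\le1$, $|y|\le2$ and $\sigma^2\equiv1$, whose regression function is linear, such that:
\begin{enumerate}
\item $\RR\lesssim(n\lambda)^2/n$ for all $\lambda\ge1/n$;
\item with probability at least $0.9$, the iterates of Algorithm \ref{alg} with $P=I$ satisfy
\[
\inf_{t\ge0}\cR(\omega_t)\ge c_\nu\,n^{-\frac{\nu+1}{\nu+3}}.
\]
\end{enumerate}
\end{thm}

On this distribution ridge regression with $\lambda=1/n$ has error $O(1/n)$. Theorem \ref{thm:nys}, with $m=n$ and $\lambda=\eta=4C_0\log n/n$, shows that the projected method with the same $\nu$ has error $O(\log^2n/n)$. So a random projection can improve the accuracy of KCGM by a factor of order $n^{1/2}/\log^2n$, and that of KPLS by a factor of order $n^{2/3}/\log^2n$.

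\begin{thm}\label{thm:classical}
Let $P=I$, $\nu\in\{0,1\}$ and $\sigma^2(x)\le\sigma_0^2$. If $(n,\lambda)$ is admissible and $\varepsilon=\Ni(\lambda)/n$, then
\[
\inf_{\lambda'\ge\lambda}\E\,\cR(\omega_{t(\lambda')})\lesssim\RR+\sigma_0^{\frac4{\nu+3}}\big(\varepsilon^2\RR\big)^{\frac{\nu+1}{\nu+3}}.
\]
\end{thm}

As $\varepsilon\le1$, for unit noise and small ridge risk classical KCGM always attains the square root of that risk, and KPLS its cube root. On the distribution of Theorem \ref{thm:lower} we have $\varepsilon^2\RR\lesssim1/n$ for $\lambda\ge1/n$. There the upper and lower bounds agree up to a constant.

\begin{rem}
Our upper bounds say nothing about ridge parameters that violate \eqref{eq:adm}, such as interpolation. They concern the prediction error relative to $f_\rho$, which is the excess risk over $H$ when $f_\rho$ lies in the closure of the range of $\cS$. The distribution in Theorem \ref{thm:lower} depends on $n$, and the theorem does not conflict with the minimax results of \cite{BK16,LC}.
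\end{rem}

\section{Proof}\label{sec:proof}

We first show, for each data set, that the stopped iterate is close to the sum of two explicit terms. One is iterated ridge regression applied to the signal. The other is a multiple of ridge regression applied to the noise. Taking expectations gives Theorem \ref{thm:gen}. We then show that the projection changes bias and variance only by constant factors, while it bounds the moments of $\ell^P(x)$ in terms of $v(x)$ at almost every $x$. The lower bound is proved last and uses only orthogonality and Lagrange interpolation.

\subsection{Orthogonal Polynomials}

The minimizing property of $p_t$ gives
\begin{equation}\label{eq:orth}
\int u^{\nu+1}p_t\,g\,d\mu=0\qquad\text{for all polynomials } g \text{ of degree less than } t.
\end{equation}
By the classical theory of orthogonal polynomials \cite[Chapter 2]{Hanke}, $p_t$ has $t$ simple positive zeros for $t\le t_0$, and the zeros of $p_t$ and $p_{t+1}$ strictly interlace for $t<t_0$. The polynomial $p_{t_0}$ vanishes on the support of $\mu$.

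If $p(u)=\prod_i(1-u/z_i)$ with all $z_i>0$, and $\tau=|p'(0)|=\sum_i1/z_i$, then $\min_iz_i\ge1/\tau$ and
\begin{equation}\label{eq:low}
\max(0,1-\tau u)\le p(u)\le e^{-\tau u}\le1-\tau u+\tau^2u^2/2\qquad(0\le u\le\min_iz_i).
\end{equation}
Write $\tau_t=|p_t'(0)|$. The stopping rule ensures $\tau_{t(\lambda)}\le1/\lambda$.

\begin{lemma}\label{lem:poly}
For $t=t(\lambda)$,
\[
\int_{u>\lambda}p_t^2\,d\mu\le18\int(u/\lambda)^{\nu+1}e^{-u/(2\lambda)}\,d\mu.
\]
\end{lemma}

\begin{proof}
Rescale so that $\lambda=1$, and let $A$ be the integral on the right. The case $t=t_0$ is trivial, so assume $\tau_t\le1<\tau_{t+1}$. Let $\alpha\ge0$ be the least number for which $\tau=(1-\alpha)\tau_t+\alpha\tau_{t+1}\ge1/2$. Then $\alpha\le1/2$ and $\tau\le1$. Put $p=(1-\alpha)p_t+\alpha p_{t+1}$.

All zeros of $p$ are simple and positive. This is clear if $\alpha=0$. If $\alpha>0$, then $p(0)=1$, and by interlacing $p$ has sign $(-1)^k$ at the $k$th zero of $p_t$ and sign $(-1)^{t+1}$ at infinity. Let $z\ge1$ be the least zero of $p$, and let $g=p/(1-u/z)$. We claim that
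\[
\int u^{\nu+1}pg\,d\mu\ge0.
\]
If $\alpha=0$, the integral vanishes by \eqref{eq:orth}. If $\alpha>0$, then $g$ has degree $t$, and its leading coefficient is $c$ times that of $p_t$ for some $c>0$. By \eqref{eq:orth} the integral is then $(1-\alpha)c\int u^{\nu+1}p_t^2\,d\mu$.

For $u>z$ we have $u^{\nu+1}pg=-u^{\nu+1}p^2z/(u-z)\le-u^\nu p^2$. For $u\le z$ we have $0\le g\le1$ and $0\le p\le e^{-u/2}$. The claim therefore gives $\int_{u>z}u^\nu p^2\,d\mu\le A$. On $(1,z]$ we have $u^\nu p^2\le u^{\nu+1}e^{-u/2}$. Hence
\begin{equation}\label{eq:quasi}
\int_{u>1}u^\nu p^2\,d\mu\le2A.
\end{equation}
This finishes the case $\alpha=0$.

Otherwise let $d=p_t-p=\alpha(p_t-p_{t+1})$ and $D^2=\int u^\nu d^2\,d\mu$. Since $d(0)=0$, \eqref{eq:orth} gives $\int u^\nu p_{t+1}d\,d\mu=0$. Also $p=p_{t+1}+\frac{1-\alpha}\alpha d$, and so $D^2\le\int u^\nu p\,d\,d\mu$. On $(0,1]$ both $p$ and $p_t$ lie in $[1-u,1]$, whence $|pd|\le u\le2ue^{-u/2}$. On $(1,\infty)$ we use the Cauchy--Schwarz inequality and \eqref{eq:quasi}. This yields $D^2\le2A+\sqrt{2A}\,D$, so $D\le2\sqrt{2A}$. As $p_t=p+d$, we obtain $\int_{u>1}u^\nu p_t^2\,d\mu\le(3\sqrt{2A})^2=18A$.
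\end{proof}

\subsection{Deterministic Analysis}\label{sub:det}

In this subsection and the next, $P=I$. Let
\[
r(u)=\frac\lambda{u+\lambda},\qquad R=r(K),\qquad \|\omega\|_{\mathbf x}=\|\Txl^{1/2}\omega\|.
\]
For $g\in L^2_{\rho_X}$, define
\[
\hat\omega_s(g)=\lambda^{-1}\sum_{j=1}^s\Sx^*R^j\bar g,\qquad \hat\omega_\xi=\Txl^{-1}\Sx^*\bar\xi=\lambda^{-1}\Sx^*R\bar\xi.
\]

\begin{lemma}\label{lem:path}
Let $t=t(\lambda)$ and $\beta=\lambda\tau_t\in[0,1]$. Then
\[
\|\omega_t-\hat\omega_s(f_\rho)-\beta\hat\omega_\xi\|_{\mathbf x}\lesssim\|R^s\bar f_\rho\|+\|(I-R)^{\bar\nu/2}\bar\xi\|.
\]
\end{lemma}

\begin{proof}
Let $\varphi=\lambda^{-1}\sum_{j=1}^sr^j$, so that $u\varphi=1-r^s$. The vector on the left is $\Sx^*h$, where
\[
h=(q_t-\varphi)(K)\bar f_\rho+(q_t-\tau_tr)(K)\bar\xi.
\]
Its norm is $\|K^{1/2}(K+\lambda)^{1/2}h\|$. We split the spectrum of $K$ at $\lambda$.

For $u\le\lambda$ we have $\sqrt{u(u+\lambda)}\le\sqrt2\lambda$. By \eqref{eq:low}, $q_t\in[0,1/\lambda]$, while $\varphi\in[0,s/\lambda]$. Hence $\lambda|q_t-\varphi|\le s\le s2^sr^s$. Again by \eqref{eq:low}, both $q_t$ and $\tau_tr$ lie in $[\tau_t-u/\lambda^2,\tau_t]$. Hence $\lambda|q_t-\tau_tr|\le u/\lambda\le2(1-r)\le2(1-r)^{\bar\nu/2}$. This bounds the lower part of the spectrum.

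For $u>\lambda$ we have $\sqrt{u(u+\lambda)}\le\sqrt2u$ and $1-r\ge1/2$. Moreover,
\[
Kh=-p_t(K)\bar y+R^s\bar f_\rho+\big(I-\beta(I-R)\big)\bar\xi.
\]
On this part of the spectrum the last two terms satisfy the required bound. By Lemma \ref{lem:poly}, the first has norm at most $\sqrt{18}\,\|\psi(K)(\bar f_\rho+\bar\xi)\|$, where $\psi(u)=(u/\lambda)^{(\nu+1)/2}e^{-u/(4\lambda)}$. Finally, $\psi\lesssim\min\{r^s,(1-r)^{\bar\nu/2}\}$.
\end{proof}

\subsection{Probabilistic Estimates}\label{sub:prob}

In this subsection $(n,\lambda)$ is admissible and $\varepsilon=\Ni(\lambda)/n\le1/C_0$. Let
\[
\Delta=1\vee\|\Tl^{1/2}\Txl^{-1/2}\|^2,\qquad\text{so that}\qquad\|\cS\omega\|\le\Delta^{1/2}\|\omega\|_{\mathbf x}.
\]
Partition the sample indices into three blocks, each of size at least $n/4$. For a block $J$, let $\cT_J=n^{-1}\sum_{i\in J}x_i\otimes x_i$. For a random variable $Y$, write $\rms{Y}=(\E Y^2)^{1/2}$.

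We use the operator Bernstein inequality \cite{Tropp,Minsker} in the following form; see \cite[Lemma B.1]{LC}. Let $X_1,\dots,X_k$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt operators with $\|X_1\|\le b$ and $\E X_1^2\preceq\mathcal V$, where $\mathcal V$ is trace class. Then, with probability at least $1-\delta$,
\[
\frac1k\sum_{i=1}^kX_i\preceq\Big(\frac{2b\vartheta}{3k}+\sqrt{\frac{2\|\mathcal V\|\vartheta}k}\Big)I,\qquad\vartheta=\log\frac{4\tr\mathcal V}{\|\mathcal V\|\delta}.
\]

\begin{lemma}\label{lem:split}
If $Y$ depends on the observations in at most two blocks, then $\rms{\Delta Y}\le9\rms{Y}$.
\end{lemma}

\begin{proof}
Let $J$ be a block on which $Y$ does not depend. Define $\Delta_J$ like $\Delta$, with $\cT_J$ in place of $\Tx$. Then $\Delta\le\Delta_J\le\Lambda:=e+\kappa^2/\lambda$, and $\Delta_J$ is independent of $Y$. It suffices to prove $\E\Delta_J^2\le65$.

If $\|\cT\|\le\lambda$, then $\Delta_J\le2$. Otherwise apply the Bernstein inequality to $X_i=\Tl^{-1/2}(\cT-x_i\otimes x_i)\Tl^{-1/2}$, $i\in J$, with $b=\Ni(\lambda)$, $\mathcal V=b\cT\Tl^{-1}$ and $\delta=\Lambda^{-2}$. Here $\tr\mathcal V/\|\mathcal V\|\le2\kappa^2/\lambda$, so $\vartheta\le6\log\Lambda$. For large $C_0$, the average of the $X_i$ is at most $I/2$ with probability at least $1-\Lambda^{-2}$. On this event $\Tl\preceq2(4\cT_J+\lambda)$, and so $\Delta_J\le8$. Thus $\E\Delta_J^2\le64+1$.
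\end{proof}

For $g\in L^2_{\rho_X}$, let $g_j=\lambda^j(\cL+\lambda)^{-j}g$, and put
\[
\omega_s^\circ=\lambda^{-1}\sum_{j=1}^s\cS^*g_j,\qquad d_s=\hat\omega_s(g)-\omega_s^\circ.
\]
Telescoping gives $\cS\omega_s^\circ=g-g_s$ and $\Sx\hat\omega_s(g)=\bar g-R^s\bar g$. Therefore
\begin{equation}\label{eq:res}
g-\cS\hat\omega_s(g)=g_s-\cS d_s,\qquad R^s\bar g=\bar g_s-\Sx d_s.
\end{equation}

\begin{lemma}\label{lem:bias}
We have $\rms{\Delta^{1/2}\|d_s\|_{\mathbf x}}\le27s\sqrt\varepsilon\,\|g_1\|$. In particular $\rms{\|\cS d_1\|}\le\|g_1\|/4$, and for every fixed $h\in H$,
\begin{equation}\label{eq:resolvent}
\rms{\|\cS(\Txl^{-1}-\Tl^{-1})h\|}\le\tfrac14\|\cS\Tl^{-1}h\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $z_j=\Sx^*\bar g_j-\cS^*g_j$ and $d_0=0$. By \eqref{eq:res},
\[
\lambda(d_j-d_{j-1})=\Sx^*R^j\bar g-\cS^*g_j=z_j-\Tx d_j.
\]
Thus $\Txl d_j=\lambda d_{j-1}+z_j$, which gives
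\[
\|d_j\|_{\mathbf x}\le\|d_{j-1}\|_{\mathbf x}+\Delta^{1/2}\|\Tl^{-1/2}z_j\|.
\]
The vector $\Tl^{-1/2}z_j$ is the centered average of the i.i.d.\ vectors $g_j(x_i)\Tl^{-1/2}x_i$. The contribution of each block has second moment at most $\varepsilon\|g_j\|^2\le\varepsilon\|g_1\|^2$. Lemma \ref{lem:split} now gives the first claim. The second follows when $C_0\ge108^2$. For $g=\cS h$ we have $g_1=\lambda\cS\Tl^{-1}h$ and $g_1-\cS d_1=\lambda\cS\Txl^{-1}h$, which gives \eqref{eq:resolvent}.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $w=\Tl^{-1}\Sx^*\bar\xi$ and $\Gamma=\Gamma^I$. Then $\E\|\cS w\|^2=V/n$ and
\[
\E\big[\Delta\|\hat\omega_\xi-w\|_{\mathbf x}^2\big]+\E\big[\Delta\|(I-R)^{\bar\nu/2}\bar\xi\|^2\big]\lesssim V/n+\Gamma.
\]
\end{lemma}

\begin{proof}
Put $h_j=\Tl^{-1}x_j$, so that $w=n^{-1}\sum_j\xi_jh_j$. Given the inputs, the $\xi_j$ are independent and centered. This gives the first identity.

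Since $\Txl(\hat\omega_\xi-w)=(\cT-\Tx)w$, we have
\[
\|\hat\omega_\xi-w\|_{\mathbf x}\le\Delta^{1/2}\|\Tl^{-1/2}(\Tx-\cT)w\|.
\]
Also $\|(I-R)\bar\xi\|=\|\Sx\hat\omega_\xi\|$ and $\|(I-R)^{1/2}\bar\xi\|=\|\hat\omega_\xi\|_{\mathbf x}$. Hence
\[
\|(I-R)^{\bar\nu/2}\bar\xi\|\le\|\hat\omega_\xi-w\|_{\mathbf x}+\|\Sx w\|+\mathbf 1_{\{\nu=0\}}\sqrt\lambda\,\|w\|.
\]
For a block $J$, let $w_J=n^{-1}\sum_{j\in J}\xi_jh_j$ and $Z_J=n^{-1}\sum_{i\in J}\Tl^{-1/2}(x_i\otimes x_i-\cT)$. By the triangle inequality and Lemma \ref{lem:split}, it suffices to bound three second moments for any blocks $J,J'$, equal or not. We use $\ell/n\le1$, which gives $n^{-2}\E[\sigma^2\ell^2]\le\Gamma$.

First, if $\nu=0$, then $\E\lambda\|w_J\|^2\le n^{-1}\E[\sigma^2\ell]=\Gamma$.

Second, separating $i\ne j$ from $i=j$,
\[
\E\|\cT_{J'}^{1/2}w_J\|^2=n^{-3}\sum_{i\in J',\,j\in J}\E\big[\sigma^2(x_j)\la x_i,h_j\ra^2\big]\le V/n+\Gamma.
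\]

Third, $\E\|Z_{J'}w_J\|^2=n^{-2}\sum_{j\in J}\E[\sigma^2(x_j)\|Z_{J'}h_j\|^2]$. Condition on $x_j$. The vectors $\Tl^{-1/2}(x_i\otimes x_i-\cT)h_j$ with $i\ne j$ are independent and centered, with second moments at most $\Ni v(x_j)$. The one with $i=j$ has squared norm at most $2\Ni\ell(x_j)^2+2v(x_j)$. As $\Ni\le n$,
\[
\E\big[\|Z_{J'}h_j\|^2\mid x_j\big]\le2v(x_j)+2\ell(x_j)^2/n.
\]
Therefore $\E\|Z_{J'}w_J\|^2\le2(V/n+\Gamma)$.
\end{proof}

\subsection{Projection Errors}

For any $0\preceq P\preceq I$, minimizing a quadratic gives
\[
\ell^P(x)=\min_{g\in L^2_{\rho_X}}\big\{\|g\|^2+\lambda^{-1}\|P^{1/2}(x-\cS^*g)\|^2\big\}.
\]
Choose $g=\cS h$ with $h=\Tl^{-1}x$. Then $x-\cS^*g=\lambda h$, and so
\begin{equation}\label{eq:lev}
\ell^P(x)\le v(x)+\lambda\la h,Ph\ra\le v(x)+\lambda\|h\|^2=\ell(x).
\end{equation}

\begin{lemma}\label{lem:proj}
Let $P$ be as in Example \ref{exa:nys}, with $(m,\eta)$ admissible, and let $\lambda\ge\eta$. For $\rho_X$-almost every $x$, with expectations over the landmarks:
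\begin{enumerate}
\item $(\E B_s^P)^{1/2}\le B_s^{1/2}+2s(\eta/\lambda)B_1^{1/2}$;
\item $\E v^P(x)\le25\,v(x)$;
\item $\E\ell^P(x)\le(1+\lambda/\eta)\,v(x)$ and $\E[\ell^P(x)^2]\le164\,\Ni(\eta)\,v(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $I-P=\eta(\Tt+\eta)^{-1}$, applying \eqref{eq:resolvent} to the landmarks gives
\begin{equation}\label{eq:perr}
\rms{\|\cS(I-P)h\|}\le2\eta\|\cS\cT_\eta^{-1}h\|\qquad(h\in H).
\end{equation}

1) Let $G=\lambda(\cL+\lambda)^{-1}$ and $G_P=\lambda(\cL_P+\lambda)^{-1}$. Both are contractions, and $G_P-G=\lambda^{-1}G_P\cS(I-P)\cS^*G$. Use \eqref{eq:perr} with $h=\cS^*Gg$, together with $\|\cS\cT_\eta^{-1}\cS^*\|\le1$. For every fixed $g$ this gives
\begin{equation}\label{eq:GP}
\rms{\|(G_P-G)g\|}\le2(\eta/\lambda)\|Gg\|.
\end{equation}
The claim follows from $G_P^s-G^s=\sum_{j=1}^sG_P^{s-j}(G_P-G)G^{j-1}$.

2) We have $\lambda\sqrt{v(x)}=\|G\cS x\|$ and
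\[
\lambda\sqrt{v^P(x)}=\|G_P\cS Px\|\le\|G_P\cS x\|+\|\cS(I-P)x\|.
\]
By \eqref{eq:GP}, the first term has root mean square at most $3\lambda\sqrt{v(x)}$. By \eqref{eq:perr} and $\eta/(u+\eta)\le\lambda/(u+\lambda)$, the second has root mean square at most $2\lambda\sqrt{v(x)}$.

3) Let $h=\Tl^{-1}x$, so that $\la h,\cT h\ra=v(x)$. The first bound follows from \eqref{eq:lev} and $P\preceq\Tt/\eta$. For the second, let $\widetilde\Delta$ be the quantity $\Delta$ for the landmarks and the parameter $\eta$. By the Cauchy--Schwarz inequality,
\[
\lambda^2\la h,Ph\ra^2\le\la h,\Tt h\ra\,\|(\Tt+\eta)^{-1/2}\lambda h\|^2\le\la h,\Tt h\ra\,\widetilde\Delta\,\|\lambda\Tl^{-1}\cT_\eta^{-1/2}x\|^2\le\la h,\Tt h\ra\,\widetilde\Delta\,\Ni(\eta).
\]
Split $\la h,\Tt h\ra$ into its three nonnegative block contributions. Lemma \ref{lem:split}, applied to their square roots, gives $\E[\widetilde\Delta\la h,\Tt h\ra]\le81\,v(x)$. Also $v(x)^2\le\Ni(\eta)v(x)$. Squaring the first inequality in \eqref{eq:lev} completes the proof.
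\end{proof}

\subsection{Deriving the Upper Bounds}

\begin{proof}[Proof of Proposition \ref{prop:ridge}]
Take $g=f_\rho$ in \eqref{eq:res}. Conditioning on the inputs gives
\[
\RR=\E\|g_1-\cS d_1\|^2+n^{-1}\E\big[\sigma^2(x_n)\|\cS\Txl^{-1}x_n\|^2\big].
\]
By Lemma \ref{lem:bias}, the first term lies between $\frac9{16}B_1$ and $\frac{25}{16}B_1$.

For the second, let $\lambda'=n\lambda/(n-1)$ and $A=(n-1)^{-1}\sum_{i<n}x_i\otimes x_i+\lambda'$. The Sherman--Morrison formula gives
\[
\Txl^{-1}x_n=\frac n{n-1}\cdot\frac{A^{-1}x_n}{1+\la x_n,A^{-1}x_n\ra/(n-1)}.
\]
The pair $(n-1,\lambda')$ satisfies \eqref{eq:adm} with $C_0/2$, which is enough for Lemmas \ref{lem:split} and \ref{lem:bias} when $C_0$ is large. Note that $v_\lambda/4\le v_{\lambda'}\le v_\lambda$. Condition on $x_n$. Then \eqref{eq:resolvent} gives $\E\|\cS A^{-1}x_n\|^2\le\frac{25}{16}v_\lambda(x_n)$, and the upper bound follows.

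By \eqref{eq:resolvent} and Markov's inequality, $\|\cS A^{-1}x_n\|^2\ge v_{\lambda'}(x_n)/4\ge v_\lambda(x_n)/16$ with probability at least $3/4$. By Lemma \ref{lem:split} with $Y=1$, we have $\la x_n,A^{-1}x_n\ra\le36\Ni(\lambda)\le n-1$ with probability at least $3/4$. Thus $\|\cS\Txl^{-1}x_n\|^2\ge v_\lambda(x_n)/64$ with probability at least $1/2$. This proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
First let $P=I$ and $g=f_\rho$. Write $t=t(\lambda)$ and $e=\omega_t-\hat\omega_s(f_\rho)-\beta\hat\omega_\xi$. By \eqref{eq:res} and $0\le\beta\le1$,
\[
\cR(\omega_t)^{1/2}\le\|g_s\|+\|\cS w\|+\Delta^{1/2}\big(\|d_s\|_{\mathbf x}+\|\hat\omega_\xi-w\|_{\mathbf x}+\|e\|_{\mathbf x}\big).
\]
By Lemma \ref{lem:path} and \eqref{eq:res},
\[
\|e\|_{\mathbf x}\lesssim\|\bar g_s\|+\|d_s\|_{\mathbf x}+\|(I-R)^{\bar\nu/2}\bar\xi\|.
\]
Applying Lemma \ref{lem:split} to each block gives $\E[\Delta\|\bar g_s\|^2]\le81\|g_s\|^2=81B_s$. The other terms are bounded by Lemmas \ref{lem:bias} and \ref{lem:noise}.

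For general $P$, Algorithm \ref{alg} gives the same predictions as the classical method with the features $P^{1/2}x$. These have norm at most $\kappa$, and $\ell^P\le\Ni(\lambda)$ by \eqref{eq:lev}. Subsections \ref{sub:det} and \ref{sub:prob} therefore apply to them unchanged, with conditional expectations still taken given the original inputs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nys}]
Apply Theorem \ref{thm:gen} conditionally on the landmarks, and then Lemma \ref{lem:proj}. We obtain $\E B_s^P\lesssim B_s+(\eta/\lambda)^2B_1$, $\E B_1^P\le9B_1$ and $\E V^P\le25V$. If $\nu\ge1$, then $\E\Gamma^P\le164\Ni(\eta)V/n^2\lesssim V/n$. If $\nu=0$ and $\lambda=\eta$, then $\E\Gamma^P\le2V/n$. This proves \eqref{eq:nys}. Taking $s=1$ and using Proposition \ref{prop:ridge} proves \eqref{eq:dom}.
\end{proof}

Below we use the elementary bounds
\begin{equation}\label{eq:mono}
B_1(L\lambda)\le L^2B_1(\lambda),\qquad V(L\lambda)\le V(\lambda)\qquad(L\ge1).
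\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:cv}]
The zeros of each $p_t$ are at most $\|K\|\le\kappa^2$, so $t(\lambda)=0$ for $\lambda>\kappa^2$. Hence there are at most $N\le2+\log_2(1\vee\kappa^2/\eta)$ candidates. For $N$ candidates bounded by $M$, hold-out selection has expected error at most twice the least expected error of a candidate, plus $CM^2(1+\log N)/n$ \cite[Theorem 7.1]{GKKW}. Clipping does not increase the error. Given $\lambda\ge\eta$, choose $2^j\eta\in[\lambda,2\lambda)$ and apply \eqref{eq:nys} with $s=1$, \eqref{eq:mono} and Proposition \ref{prop:ridge}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ske}]
The identity for $G_P-G$ in the proof of Lemma \ref{lem:proj} gives
\[
B_1^P\le\big(1+\|(I-P)\cT^{1/2}\|^2/\lambda\big)^2B_1.
\]
Let $A=\cL_P(\cL_P+\lambda)^{-1}$, which has rank at most $n$. Since $\cL_P\preceq\cL$, monotonicity of eigenvalues gives $V^P=\sigma^2\tr A^2\le V$. The function $\ell^P$ is a sum of squares of linear forms in $x$. By Minkowski's inequality and the fourth-moment condition,
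\[
\E_x[\ell^P(x)^2]\le\chi\big(\E_x\ell^P(x)\big)^2=\chi(\tr A)^2\le\chi n\tr A^2.
\]
Thus $\Gamma^P\le\chi V/n$. Apply Theorem \ref{thm:gen} with $s=1$ and Proposition \ref{prop:ridge}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classical}]
Let $\lambda'=L\lambda$ with $L\ge1$. Treating $u\le\lambda$ and $u>\lambda$ separately, we see that
\[
\frac1{u+\lambda'}\le\frac2{L(u+\lambda)}+\frac{2u}{(u+\lambda)^2}.
\]
Hence $\ell_{\lambda'}/n\le2\varepsilon/L+2v_\lambda/n$. Since $v_\lambda/n\le1$ and $\bar\nu=\nu+1$, we get $\Gamma(\lambda')\lesssim\sigma_0^2(\varepsilon/L)^{\nu+1}+V(\lambda)/n$. Theorem \ref{thm:gen}, \eqref{eq:mono} and Proposition \ref{prop:ridge} then give
\[
\E\,\cR(\omega_{t(\lambda')})\lesssim L^2\RR+\sigma_0^2(\varepsilon/L)^{\nu+1}.
\]
Take the infimum over $L\ge1$.
\end{proof}

\subsection{Deriving the Lower Bound}

We prove Theorem \ref{thm:lower}. The distribution has four levels. Each level has two frequent points that carry signal and many rare points that carry only noise. The scales are chosen so that fitting the noise of one level spoils the signal of the next, while fitting the noise of the last level is itself costly. All terms $o(1)$ refer to $n\to\infty$ with $\nu$ fixed.

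\medskip\noindent\emph{Step 1: the distribution.} Put
\[
\theta=n^{-1/(\nu+3)},\qquad F=\theta^{\nu+1},\qquad b=\theta^{-1/6},\qquad\text{so that}\quad F\theta^2=1/n.
\]
Define $a_j$ by the table below, and let $c_j=\theta a_j$ and $h_j=\prod_{i<j}(1\vee a_j/c_i)$:
\[
\begin{array}{c|cccc}
j&1&2&3&4\\\hline
a_j&b^6&b^3&b&b^{-1}\\
c_j&1&b^{-3}&b^{-5}&b^{-7}\\
h_j&1&b^3&b^5&b^6
\end{array}
\]
In each column $h_j(1\vee a_j)=1/\theta$. We may therefore set
\[
f_j=100\,(1\vee a_j)/\sqrt n=100\sqrt F/h_j.
\]
The support of $\rho_X$ consists of mutually orthogonal vectors. Level $j$ contains:
\begin{itemize}
\item two \emph{frequent} points $x_{jk}$, $k=1,2$, each of probability $1/12$, with $\|x_{jk}\|^2=12ka_j/n$ and $f_\rho(x_{jk})=f_j$;
\item a group of $D_j$ \emph{rare} points, each of probability $1/(12D_j)$, with $\|x\|^2=c_j$ and $f_\rho(x)=0$.
\end{itemize}
Here $D_1=D_2=D_3=n^3$ and $D_4=\lceil n/F\rceil$. The noise is an independent uniform sign. By orthogonality $f_\rho$ is linear. For large $n$ we have $\|x\|\le1$ and $|y|\le2$.

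\medskip\noindent\emph{Step 2: ridge regression.} Let $N_x$ be the number of times the point $x$ is drawn. For $n\lambda\ge1$, the mean squared error of ridge regression at $x$, given the inputs, is
\[
\frac{(n\lambda)^2f_\rho(x)^2+N_x\|x\|^4}{(N_x\|x\|^2+n\lambda)^2}\le(n\lambda)^2\,\frac{f_\rho(x)^2+N_x\|x\|^4}{(N_x\|x\|^2+1)^2}.
\]
At a frequent point, the last fraction is $O(1/n)$ if $N_x\ge n/24$. It is at most $2$ on the complementary event, which has probability $O(1/n)$. At a rare point, its expectation is at most $c_j^2n/D_j\le1/n$; for $j=4$ this uses $c_4\le\theta$. This proves Part 1.

\medskip\noindent\emph{Step 3: a likely event.} Let $Y_x$ be the mean label at a drawn point $x$, and write $Y_{jk}$ for $Y_{x_{jk}}$. For large $n$, the following hold together with probability at least $0.9$.
\begin{enumerate}
\item[(a)] Each frequent point and each rare group receives $(1+o(1))n/12$ observations.
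\item[(b)] No rare point of groups $1,2,3$ is drawn twice. No point of group $4$ is drawn five or more times, and at least $n/13$ of its points are drawn exactly once.
\item[(c)] $|Y_{jk}-f_j|\le50/\sqrt n$ for all $j,k$. In particular, $f_j/2\le Y_{jk}\le3f_j/2$.
\end{enumerate}
Indeed, (a) holds with probability $1-o(1)$ by Chebyshev's inequality. For (b), the expected number of coinciding pairs in groups $1,2,3$ is $O(1/n)$. In group $4$, the expected number of coinciding quintuples is at most $nF^4\le n^{-1/3}$, and that of coinciding pairs is at most $nF=o(n)$. So (b) holds with probability $1-o(1)$. Given (a), Chebyshev's inequality bounds the failure probability of (c) by $8\cdot13/2500<0.05$.

We work on this event. Rescale the variable $u$ by $n$, which does not change the iterates. Each drawn point $x$ then contributes to $\mu$ an atom at $u_x=N_x\|x\|^2$, of mass $N_xY_x^2/n$. An iterate with residual polynomial $p$ predicts $(1-p(u_x))Y_x$ at $x$.

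The frequent points give atoms $u_{jk}=(1+o(1))ka_j$. Let $\mu_j$ be the part of $\mu$ that comes from rare group $j$. For $j\le3$ it is a single atom at $c_j$, of mass $(1+o(1))/12$. The measure $\mu_4$ is supported in $[c_4,4c_4]$ and has mass in $[1/13,1]$.

\medskip\noindent\emph{Step 4: consequences of a small error.} Fix a small $\delta>0$, to be chosen depending only on $\nu$, and let $n$ be large. Suppose that $\cR(\omega_t)\le\delta^2F$ for some real $t\ge0$. Its residual polynomial $p$ is a convex combination of $p_{\lfloor t\rfloor}$ and $p_{\lceil t\rceil}$.

The error at a frequent point is at most $\sqrt{12}\,\delta\sqrt F$, and $50/\sqrt n=o(\sqrt F)$. By (c),
\begin{equation}\label{eq:freq}
|p(u_{jk})Y_{jk}|\le4\delta\sqrt F,\qquad\text{and hence}\qquad|p(u_{jk})|\le\delta h_j.
\end{equation}
The squared predictions on group $4$ sum to at most $12D_4\delta^2F\le24\delta^2n$. By (b),
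\begin{equation}\label{eq:rare}
\int(1-p)^2\,d\mu_4\le96\,\delta^2.
\end{equation}

\medskip\noindent\emph{Step 5: the iteration must fit the noise.} For $j\le4$, let
\[
Q_j(u)=\prod_{i<j}\Big(1-\frac u{u_{i1}}\Big)\Big(1-\frac u{u_{i2}}\Big)\Big(1-\frac u{c_i}\Big).
\]
This polynomial has degree $3j-3$ and vanishes at all atoms of the levels $i<j$. On $[0,4c_j]$ we have $1-o(1)\le Q_j\le1$. For $l\ge j$ we have $|Q_j(u_{lk})|\lesssim h_l$, and therefore $|Q_j(u_{lk})Y_{lk}|\lesssim\sqrt F$.

Suppose that $t\ge3j-2$. By \eqref{eq:orth}, the minimizing property and convexity,
\[
\int u^{\nu+1}pQ_j\,d\mu=0,\qquad\int u^\nu p^2\,d\mu\le\int u^\nu Q_j^2\,d\mu\lesssim a_j^\nu F+c_j^\nu\lesssim c_j^\nu.
\]
Consider the first integral. By \eqref{eq:freq}, the frequent points contribute $O(\delta a_j^{\nu+1}F)=O(\delta c_j^{\nu+1})$. By the Cauchy--Schwarz inequality and the second estimate, the rare groups $l>j$ contribute $O(c_j^{\nu/2}c_{j+1}^{\nu/2+1})=o(c_j^{\nu+1})$. It follows that
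\begin{equation}\label{eq:fit}
\Big|\int(u/c_j)^{\nu+1}pQ_j\,d\mu_j\Big|\lesssim\delta\qquad\text{whenever }t\ge3j-2.
\end{equation}
For $j=4$, \eqref{eq:rare} shows that this integral is at least $1/14-10\cdot4^{\nu+1}\delta$. This contradicts \eqref{eq:fit} when $\delta$ is small. Hence $t<10$. For $j\le3$, \eqref{eq:fit} says that
\begin{equation}\label{eq:pc}
|p(c_j)|\lesssim\delta\qquad\text{whenever }t\ge3j-2.
\end{equation}

\medskip\noindent\emph{Step 6: the degree is too small.} Let $J\in\{0,1,2,3\}$ be the number of indices $j\le3$ with $t\ge3j-2$. Then $t<3J+1$, so $p$ has degree at most $3J+1$. Consider the $3J+2$ nodes
\[
Z=\{u_{jk}:j\le J+1,\ k=1,2\}\cup\{c_j:j\le J\}.
\]
Lagrange interpolation gives
\[
1=p(0)=\sum_{z\in Z}\frac{p(z)}{\prod_{z'\in Z\setminus\{z\}}(1-z/z')}.
\]
Any two nodes differ by a factor of at least $3/2$, so $|1-z/z'|\ge\frac13(1\vee z/z')$. At $z=c_j$ the denominator is therefore $\gtrsim1$ in absolute value. At $z=u_{jk}$ it is $\gtrsim h_j$ in absolute value, because $c_1,\dots,c_{j-1}\in Z$. By \eqref{eq:freq} and \eqref{eq:pc}, each of the at most eleven terms is $O(\delta)$. This is impossible when $\delta$ is small.

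Thus $\cR(\omega_t)>\delta^2F$ for all $t\ge0$, which proves Part 2 with $c_\nu=\delta^2$. \qed

\end{document}
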